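# LIMITING DERIVATIVES FOR AN ELLIPTIC VARIATIONAL INEQUALITY WITH GRADIENT CONSTRAINTS VIA DIRICHLET FORMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The solution mapping $S:H^{-1}(\Omega)\to H_0^1(\Omega)$ of the variational inequality for the Laplacian with the constraint $|\nabla y|\le 1$ is studied on bounded Lipschitz domains in $\mathbb R^l$, $l\ge2$, for the Euclidean and the maximum norm. The first part concerns elastic loads, i.e., loads for which the unconstrained solution is feasible. At every such load, the limiting normal cone to the graph of $S$ is shown to be the whole space. If $l\ge3$, the weak limits of Gâteaux derivatives of $S$ at such a load are exactly the Green operators of $-\Delta+E$, where $E$ is an arbitrary, possibly nonlocal, Markovian form, and the mixed coderivative is given by explicit inequalities. The description by Green operators fails for $l=2$. The second part shows that the zero operator is a strong limit of derivatives at every load with a square integrable multiplier. For the Euclidean norm on convex domains this holds at all loads, and yet the restriction of $S$ to $L^2(\Omega)$ is strictly differentiable wherever the constraint is uniformly inactive.

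**Key words.** elliptic MPEC, gradient constraints, Bouligand differential, coderivative, M-stationarity, Dirichlet form

**AMS subject classifications.** 49J53, 49J40, 49K20, 31C25, 35B27

## 1. Introduction.

Pointwise bounds on a gradient describe the yield condition in elastoplastic torsion, the critical slope of a sandpile, and the critical current of a superconductor. The basic stationary model is the variational inequality

$$u\in-\Delta y+N_M(y),\qquad M:=\{y\in H_0^1(\Omega)\mid |\nabla y|\le1\text{ a.e.}\}.\tag{1}$$

Steering its solution $y=S(u)$ by means of the load $u$ leads to a mathematical program with equilibrium constraints (MPEC),

$$\text{minimize } J(u,y)\quad\text{subject to } y=S(u),\ u\in L^2(\Omega).\tag{2}$$

Hintermüller and Surowiec [14] brought gradient constraints into the variational analysis of such problems. They regard $S$ as a mapping on $H^{-1}(\Omega)$, treat both the Euclidean and the maximum norm, and derive stationarity conditions from the contingent cone to $\operatorname{gph}S$ and its polar. These cones are attached to a single point. The calculus of [16], like Newton-type methods [9], works instead with limits of normals and derivatives taken at nearby points.

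We ask what these limits are for (1). To our knowledge the question has not been considered. It is nontrivial even at $u=0$. There $S$ has the Gâteaux derivative $(-\Delta)^{-1}$, but $M$ has empty interior, so arbitrarily small loads activate the constraint.

For the obstacle problem much is known. Limiting normals and the associated M-stationarity conditions were studied in [13, 18]. Harder and Wachsmuth [12] showed by homogenization that the limiting normal cone is large. Rauls and Wachsmuth [19] identified, under continuity assumptions, the weak limits of derivatives as operators $(-\Delta+\mu)^{-1}$ with capacitary measures $\mu$. These limit equations are local, and on the inactive set they reduce to the Poisson equation. For (1), both features are lost.

We pursue two goals.

(i) At *elastic* loads, those with $(-\Delta)^{-1}u\in M$, we compute the limiting objects. The limiting normal cone is the whole space for every $l\ge2$ (Theorem 5.2), so M-stationarity contains no adjoint equation there. For $l\ge3$, every lower-semicontinuous Markovian perturbation of the Dirichlet integral occurs in a limit of derivatives, and nothing else does. We also determine the mixed coderivative (Theorem 5.4).

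(ii) We examine how far this degeneracy extends. The zero operator is a limit of derivatives at every load with an $L^2$ multiplier (Theorem 6.1). In contrast, for the Euclidean norm on convex domains, $S$ is strictly differentiable in the topology of $L^2(\Omega)$ at uniformly inactive loads (Theorem 6.2).

We do not obtain a full description of the limits of derivatives for $l=2$ or at nonelastic loads.

The mechanism is that a small load can make the gradient constraint act, to first order, like a perfect conductor of prescribed shape. This links (1) to high-contrast homogenization. In that theory, limits of diffusion energies are Dirichlet forms [17], and thin fibers produce nonlocal terms [1], which do not arise for equicoercive energies in the plane [5]. Camar-Eddine and Seppecher [7] identified the closure of the diffusion energies for $l\ge3$ as the Dirichlet forms. Proposition 5.3 is a version of their theorem for the conductivities $1$ and $\infty$. We prove it in full, using their idea of assembling a general form from elementary interactions. None of the explicit cone formulas of [14] is used.

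Section 2 fixes notation. Section 3 gives outer estimates valid at every load, and section 4 constructs the conductors. Elastic loads are treated in section 5. Section 6 deals with nonelastic loads and the $L^2$ topology and closes with an example.

## 2. Notation and basic concepts.

**Assumptions and notation.** Throughout, $\Omega\subset\mathbb R^l$, $l\ge2$, is a bounded connected open set with Lipschitz boundary. We set $Y:=H_0^1(\Omega)$ with $(d,e)_Y:=\int_\Omega\nabla d\cdot\nabla e\,dx$, and $A:=-\Delta:Y\to Y^*$. The norms of $Y$ and $Y^*$ are both written $\|\cdot\|$. Elements of $Y$ are extended by zero. Since $S\circ A$ is the metric projection onto $M$, the mapping $S$ is nonexpansive.

The norm $|\cdot|$ in (1) is $|\cdot|_2$ or $|\cdot|_\infty$, and $|\cdot|_*$ is its dual. On a convex open set, $|\nabla y|\le c$ a.e. means that $y$ is $c$-Lipschitz for $|\cdot|_*$. Cubes are parallel to the axes. By Vitali's theorem, every open set has a *packing*, that is, a sequence of pairwise disjoint closed cubes in it that covers it up to a null set.

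We say that a load $u$ *has a flux* if

$$u=Ay-\operatorname{div}\sigma,\qquad y\in M,\quad\sigma\in L^2(\Omega)^l,\quad\sigma\cdot\nabla y=|\sigma|_*\text{ a.e.}\tag{3}$$

Then $-\operatorname{div}\sigma\in N_M(y)$, so $y=S(u)$, and $\sigma=0$ a.e. on $\{|\nabla y|<1\}$. Elastic loads have the flux $\sigma=0$.

**Forms and Green operators.** A *form* is a lower-semicontinuous function $E:Y\to[0,\infty]$ whose domain is a subspace, not necessarily dense, on which $E(d)=E(d,d)$ for a symmetric bilinear form. It is *Markovian* if $E(\beta(d))\le E(d)$ for all $d\in Y$ and all $\beta\in C^1(\mathbb R)$ with $\beta(0)=0$ and $|\beta'|\le1$.

The *Green operator* $G_E\in\mathcal L(Y^*,Y)$ of $A+E$ maps $h$ to the unique maximizer in

$$\langle h,G_Eh\rangle=\max_{d\in Y}\{2\langle h,d\rangle-\|d\|^2-E(d)\}.\tag{4}$$

We put $\mathcal G:=\{G_E\mid E\text{ is a Markovian form}\}$. If $E$ is the indicator function of a closed subspace $W$, we write $G_W$. Thus $G_W=P_WA^{-1}$, with $P_W$ the orthogonal projection. For open $U\subset\Omega$ let

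$$W_U:=\{d\in Y\mid\nabla d=0\text{ a.e. on }U\},\qquad G_U:=G_{W_U}.$$

We abbreviate the weak operator topology by WOT. It is metrizable on bounded sets. By (4) and polarization, $G_{E_k}\to G_E$ in the WOT whenever the following two conditions hold.

- (Γ1) If $d_k\rightharpoonup d$, then $\liminf_k(\|d_k\|^2+E_k(d_k))\ge\|d\|^2+E(d)$.
- (Γ2) For all $d$ in a subset of $\operatorname{dom}E$ that is dense for the norm $(\|d\|^2+E(d))^{1/2}$, there are $d_k\rightharpoonup d$ with $\limsup_k(\|d_k\|^2+E_k(d_k))\le\|d\|^2+E(d)$.

**Variational analytic concepts.** We write $T_M$ and $N_M$ for the tangent and normal cones of convex analysis, and set $Z(y):=T_M(y)\cap(-T_M(y))$. A direction $e$ is *two-sided* at $y$ if $y\pm\tau e\in M$ for some $\tau>0$.

Following [8, 19], the *Bouligand differential* $\partial^wS(u)$ is the set of WOT limits of sequences $S'(u_k)$, where $u_k\to u$ in $Y^*$ and $S$ is Gâteaux differentiable at $u_k$. Using the strong operator topology instead gives $\partial^sS(u)\subset\partial^wS(u)$. A diagonal argument shows that $\partial^wS(u)$ is WOT-closed.

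A pair $(q,-h)\in Y\times Y^*$ is an *$\varepsilon$-normal* to $\operatorname{gph}S$ at $u$ if

$$\limsup_{w\to0}\frac{\langle w,q\rangle-\langle h,S(u+w)-S(u)\rangle}{\|w\|+\|S(u+w)-S(u)\|}\le\varepsilon .$$

The *limiting normal cone* $N_{\operatorname{gph}S}(u,S(u))$ consists of the weak limits $(q,-h)$ of $\varepsilon_k$-normals $(q_k,-h_k)$ at points $u_k\to u$, with $\varepsilon_k\to0$. If $h_k\to h$ can be arranged in norm, then $q$ belongs to the *mixed coderivative* $D^*_{\rm mix}S(u)(h)$. By [16, Theorems 1.90 and 2.34], this is the set of weak limits of Fréchet subgradients of $\langle h,S(\cdot)\rangle$ at points $u_k\to u$.

For Fréchet differentiable $J:L^2(\Omega)\times Y\to\mathbb R$, a feasible point of (2) is *M-stationary* if $-\nabla J(u,y)\in N_{\operatorname{gph}S}(u,y)$.

## 3. Outer estimates valid at every load.

Let $\mathcal B$ be the set of $\beta\in C^1(\mathbb R)$ with $\beta(0)=0$ and $\beta'$ nonnegative and bounded. For $h\in Y^*$ define

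$$C(h):=\Big\{q\in Y\ \Big|\ \int_\Omega\beta'(q)|\nabla q|_2^2\,dx\le\langle h,\beta(q)\rangle\quad\forall\beta\in\mathcal B\Big\}.\tag{5}$$

The integral equals $(q,\beta(q))_Y=\|\Theta(q)\|^2$, where $\Theta'=\sqrt{\beta'}$ and $\Theta(0)=0$. It is therefore weakly sequentially lower-semicontinuous, and $C(h)$ is weakly sequentially closed. Also $C(th)=tC(h)$ for $t>0$.

The next lemma is a form of complete accretivity in the sense of [2].

**Lemma 3.1** (a comparison inequality). *Let $u,w\in Y^*$ and $d:=S(u+w)-S(u)$. If $\varphi\in Y$ and $\nabla\varphi=\theta\nabla d$ with $0\le\theta\le1$ a.e., then $(d,\varphi)_Y\le\langle w,\varphi\rangle$. In particular, $d\in C(w)$.*

*Proof.* The gradients of $S(u+w)-\varphi$ and $S(u)+\varphi$ are pointwise convex combinations of those of $S(u+w)$ and $S(u)$. Both functions thus lie in $M$. Insert them into the respective variational inequalities and add. For the last assertion, take a small positive multiple of $\beta(d)$ as $\varphi$. ∎

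**Proposition 3.2** (characterization of $\mathcal G$). *An operator $L\in\mathcal L(Y^*,Y)$ belongs to $\mathcal G$ if and only if it is symmetric and $Lh\in C(h)$ for all $h\in Y^*$. In particular, $\mathcal G$ is WOT-closed. Moreover, $\mathcal G$ lies in the WOT closure of the Green operators of the forms*

$$F(f)=\gamma\,(f-Rf,f)_{L^2},\tag{6}$$

*where $\gamma>0$ and $R$ is a bounded, self-adjoint, positivity preserving operator on $L^2(\Omega)$ with $R1\le1$.*

*Proof.* Let $L=G_E\in\mathcal G$, $q=Lh$, and $\beta\in\mathcal B$. For small $t>0$ we have $E(q-t\beta(q))\le E(q)$. Comparing $q$ with $q-t\beta(q)$ in (4) and letting $t\to0$ gives $q\in C(h)$. Symmetry is clear.

Conversely, let $L$ have the two properties. The operator $LA$ is self-adjoint on $Y$, and $\beta=\mathrm{id}$ in (5) gives $(LA)^2\le LA$. Hence $0\le LA\le I$, and

$$E(d):=\sup_{h\in Y^*}\{2\langle h,d\rangle-\langle h,Lh\rangle\}-\|d\|^2$$

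is a form with $L=G_E$. For $\eta,\gamma>0$ and $f\in L^2(\Omega)$ let

$$F_{\eta,\gamma}(f):=\min_{d\in Y}\{E(d)+\eta\|d\|^2+\gamma\|d-f\|_{L^2}^2\},$$

and denote the minimizer by $Rf$. Then $R$ is linear and self-adjoint, and $F_{\eta,\gamma}$ is given by (6). The Euler equation for $d=Rf$ says that $d=Lh$ with $h=(1-\eta)Ad+\gamma(f-d)$. Since $d\in C(h)$,

$$\gamma\,(f-d,\beta(d))_{L^2}\ge\eta\,(d,\beta(d))_Y\ge0\qquad\forall\beta\in\mathcal B.$$

Suppose that $f\le m$ for a constant $m\ge0$. Choosing $\beta$ zero on $(-\infty,m]$ and positive on $(m,\infty)$ yields $d\le m$. Hence $R$ preserves positivity and $R1\le1$.

If $f=\sum_if_i1_{Q_i}$ for a finite measurable partition of $\Omega$, then any form (6) satisfies

$$F(f)=\sum_{i<j}c_{ij}(f_i-f_j)^2+\sum_ic_if_i^2,\tag{7}$$

with $c_{ij}=\gamma(R1_{Q_i},1_{Q_j})_{L^2}\ge0$ and $c_i=\gamma(1-R1,1_{Q_i})_{L^2}\ge0$. By continuity in $L^2(\Omega)$, each $F_{\eta,\gamma}$ is therefore Markovian.

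The functional $E+\eta\|\cdot\|^2$, extended by $\infty$, is lower-semicontinuous on $L^2(\Omega)$. Its Moreau envelopes $F_{\eta,\gamma}$ thus increase to it as $\gamma\to\infty$. Letting afterwards $\eta\to0$ shows that $E$ is Markovian. Both limit passages satisfy (Γ1) by monotonicity and (Γ2) with constant sequences. This proves the last assertion. ∎

**Proposition 3.3** (orbits of $\mathcal G$). *For every $h\in Y^*$, $C(h)=\{Lh\mid L\in\mathcal G\}$.*

*Proof.* One inclusion is part of Proposition 3.2. Let $q\in C(h)$, and let $\nu$ be the image of the measure $|\nabla q|_2^2\,dx$ under $q$. For bounded continuous $\phi$, put $\iota\phi:=\Phi(q)$, where $\Phi'=\phi$ and $\Phi(0)=0$. This extends to a linear isometry $\iota:L^2(\nu)\to Y$. There is $\rho\in L^2(\nu)$ such that

$$\langle h-Aq,\iota\phi\rangle=\int\rho\phi\,d\nu\qquad\forall\phi\in L^2(\nu),\tag{8}$$

and $\rho\ge0$ by (5).

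Define $E(\iota\phi):=\int\rho\phi^2d\nu$, and $E:=\infty$ off the closed range of $\iota$. By Fatou's lemma, $E$ is a form. For bounded continuous $\phi$ we have $\beta(\iota\phi)=\iota(\beta'(\Phi)\phi)$. Such $\phi$ are dense in $L^2((1+\rho)\nu)$, so $E$ is Markovian by lower-semicontinuity. Finally, $q=\iota1\in\operatorname{dom}E$, and (8) is the Euler equation for $q=G_Eh$. ∎

**Theorem 3.4** (outer estimates). *For all $u,h\in Y^*$, $\partial^wS(u)\subset\mathcal G$ and $D^*_{\rm mix}S(u)(h)\subset C(h)$.*

*Proof.* The Lipschitz mapping $S$ is the gradient of $u\mapsto\max_{z\in M}\{\langle u,z\rangle-\frac12\|z\|^2\}$, so its Gâteaux derivatives are symmetric. They map $h$ into $C(h)$ by Lemma 3.1. Proposition 3.2 gives the first inclusion.

For the second, it suffices to treat a Fréchet subgradient $q$ of $\langle h,S(\cdot)\rangle$ at an arbitrary point $u$. It also suffices to check (5) when $\inf\beta'>0$. Let $y:=S(u)$ and $b:=\beta^{-1}\in\mathcal B$, and let $\hat b$ be a primitive of $b$. For $t,\gamma>0$ let $d$ minimize the convex functional

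$$\tfrac12\|y+td\|^2-t\langle u,d\rangle+\gamma t^2\int_\Omega(\hat b(d)-qd)\,dx$$

subject to $y+td\in M$. Then $y+td=S(u+tw)$ with $w:=\gamma(q-b(d))$. Lemma 3.1 gives $d\in C(w)$, and therefore

$$(d,b(d))_Y+\gamma\|q-b(d)\|_{L^2}^2\le\langle w,q\rangle .$$

In particular $\|w\|_{L^2}\le\gamma\|q\|_{L^2}$, uniformly in $t$. By the subgradient property, we can choose $t=t(\gamma)$ so small that $\langle w,q\rangle\le\langle h,d\rangle+1/\gamma$.

Now let $\gamma\to\infty$. Since $\inf b'>0$, the functions $d$ stay bounded in $Y$, and $b(d)\to q$ in $L^2(\Omega)$. Hence $d\rightharpoonup\beta(q)$. Lower-semicontinuity yields $(\beta(q),q)_Y\le\langle h,\beta(q)\rangle$. ∎

## 4. Activating the constraint on thin sets.

We first perturb a state so that the constraint becomes active on many thin tubes. Along the tubes, the functions in $Z(\cdot)$ are forced to be constant.

**Lemma 4.1** (rigidification). *Let $y\in M$, let $U\subset\Omega$ be open, and suppose that $|\nabla y|\le1-\delta$ a.e. on $U$ for some $\delta>0$. For every $\eta>0$ there are $z_k\in M$ with the following properties.*

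1. *$\|z_k-y\|\le\eta$, and $z_k=y$ outside a compact subset of $U$.*
2. *Every weak cluster point of a bounded sequence $d_k\in Z(z_k)$ lies in $W_U$.*

*Proof. Step 1: one cube and one direction.* Let $B=I\times B'\subset U$ be a closed cube of side $s$, and write $x=(x_1,x')$. Fix $\theta>0$ with $\theta':=\theta(1+l/\delta)<1/2$. For $k\ge2$, divide $B'$ into cubes of side $\varepsilon=s/k$. This divides $B$ into columns. In the column with axis $I\times\{c\}$ consider the tube

$$\Gamma:=\{x\in B\mid\operatorname{dist}(x_1,\partial I)\ge\varepsilon/2,\ |x'-c|_\infty\le\theta\varepsilon\}.$$

Choose a continuous piecewise affine function $\zeta$ on $I$ with slopes $\pm1$ and $|\zeta-y(\cdot,c)|\le\theta\varepsilon$. Then $|\zeta(x_1)-y(x)|\le l\theta\varepsilon$ on $\Gamma$. On the column define the McShane extensions

$$\zeta^+(x):=\min_{\xi\in\Gamma}\{\zeta(\xi_1)+|x-\xi|_*\},\qquad\zeta^-(x):=\max_{\xi\in\Gamma}\{\zeta(\xi_1)-|x-\xi|_*\},$$

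and put $z_k:=\max\{\zeta^-,\min\{y,\zeta^+\}\}$. This function is $1$-Lipschitz for $|\cdot|_*$ and equals $\zeta(x_1)$ on $\Gamma$.

Since $y$ is $(1-\delta)$-Lipschitz on $B$ and $|\cdot|_*\ge|\cdot|_\infty$,

$$\pm(\zeta^\pm-y)(x)\ge\delta\operatorname{dist}_\infty(x,\Gamma)-l\theta\varepsilon .$$

Hence $z_k=y$ wherever $\operatorname{dist}_\infty(x,\Gamma)\ge l\theta\varepsilon/\delta$, and in particular near the boundary of the column. Doing this in all columns, we obtain $z_k\in M$ that differs from $y$ on a set of measure at most $(2\theta')^{l-1}|B|$.

Let $\Gamma_k$ be the union of the tubes. Every $z\in M$ satisfies $\partial_1z_k\,\partial_1(z-z_k)\le0$ a.e. on $\Gamma_k$. Consequently, $d_k\in Z(z_k)$ implies $\partial_1d_k=0$ a.e. on $\Gamma_k$. For $\phi\in C_0^\infty(\operatorname{int}B)$ and large $k$ it follows that

$$\int_{\Gamma_k}d_k\,\partial_1\phi\,dx=0 .$$

The functions $1_{\Gamma_k}$ converge weakly$^*$ in $L^\infty(B)$ to $(2\theta)^{l-1}$. If a subsequence of $d_k$ converges weakly in $Y$ to $d$, then it converges strongly in $L^2(\Omega)$. We conclude that $\partial_1d=0$ a.e. on $B$.

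*Step 2: all directions.* Split a closed cube $Q\subset U$ into $2^l$ congruent cubes $B_m$. Order them cyclically so that $B_m$ and $B_{m+1}$ always share a face, as in a Gray code. Let $i(m)$ be the coordinate direction normal to that face. Every direction occurs among the $i(m)$. Apply Step 1 to each $B_m$ with the direction $i(m)$. A weak cluster point $d$ then satisfies $\partial_{i(m)}d=0$ on $B_m$ for all $m$.

We claim that $\partial_jd=0$ on $B_{m+1}$ implies $\partial_jd=0$ on $B_m$. For $j=i(m)$ there is nothing to prove. Otherwise, the trace of $d$ on the common face is independent of $x_j$, and $d|_{B_m}$ is the constant extension of this trace. Going around the cycle, we find $\nabla d=0$ on $Q$.

*Step 3.* Define $z_k$ by applying Step 2 to the first $k$ cubes of a packing of $U$. Property 2 follows. Moreover, $\|z_k-y\|^2\le4l(2\theta')^{l-1}|\Omega|$, which is at most $\eta^2$ for small $\theta$. ∎

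We do not need to compute the derivative of $S$ at the perturbed states. For a closed subspace $W\subset Y$, it is enough to estimate

$$\omega(u,W,h):=\limsup_{w\to0}\frac{|\langle h,S(u+w)-S(u)-G_Ww\rangle|}{\|w\|}.$$

The following argument adapts those of Haraux [11] and Mignot [15].

**Lemma 4.2** (approximate linearization). *Let $z\in M$ and $v_0\in N_M(z)$. Let $W$ be a closed subspace with a dense subset of directions that are two-sided at $z$. Then there are $v\in N_M(z)$ arbitrarily close to $v_0$ such that*

$$\omega(Az+v,W,h)\le\|G_{Z(z)}h-G_Wh\|\qquad\forall h\in Y^*.$$

*Proof.* Write $Z:=Z(z)$ and note that $W\subset Z$. Let $(n_i)$ be dense in the intersection of $N_M(z)$ with the unit ball. Put $v:=v_0+\kappa\sum_i2^{-i}n_i$ with small $\kappa>0$. If $d\in T_M(z)$ and $\langle v,d\rangle=0$, then all $n_i$ annihilate $d$, so $d\in Z$.

Let $t_k\to0^+$ and $\|w_k\|=1$. Define $d_k$ by $S(Az+v+t_kw_k)=z+t_kd_k$, so that $\|d_k\|\le1$. Passing to a subsequence, assume that $w_k\rightharpoonup w$ and $d_k\rightharpoonup d\in T_M(z)$.

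With $\xi_k:=w_k-Ad_k$ we have $v+t_k\xi_k\in N_M(z+t_kd_k)$. Test this inclusion with $z\pm\tau e\in M$, where $e\in W$ is two-sided. As $\langle v,e\rangle=0$, we obtain

$$\tau|\langle\xi_k,e\rangle|-\langle v,d_k\rangle\le t_k\langle\xi_k,d_k\rangle\le2t_k .$$

Both $\tau|\langle\xi_k,e\rangle|$ and $-\langle v,d_k\rangle$ are nonnegative. Thus $d\in Z$, and $w-Ad$ annihilates $W$, which means $G_Ww=P_Wd$. Therefore

$$\langle h,d_k-G_Ww_k\rangle\to\langle h,(P_Z-P_W)d\rangle=(G_Zh-G_Wh,d)_Y .$$

Since $\|d\|\le1$, the estimate follows. ∎

**Proposition 4.3** (insertion of a conductor). *Let $u,y,\sigma$ satisfy (3), and let $U$ be as in Lemma 4.1. Let $W\subset W_U$ be a closed subspace with a dense subset of directions that are two-sided at $y$. For every $\eta>0$ and every finite set $H\subset Y^*$ there is $u'$ with $\|u'-u\|<\eta$ and*

$$\omega(u',W,h)\le\|G_Uh-G_Wh\|+\eta\qquad\forall h\in H.$$

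*Proof.* Take $z_k$ from Lemma 4.1, with $\eta/2$ in place of $\eta$. Since $\sigma$ vanishes on $U$, we have $-\operatorname{div}\sigma\in N_M(z_k)$. An element of $W$ that is two-sided at $y$ is also two-sided at $z_k$, because its gradient vanishes on $U$.

By Lemma 4.2, it remains to bound $e_k:=G_{Z(z_k)}h-G_Wh\in Z(z_k)\cap W^\perp$. Any weak cluster point $e$ lies in $W_U\cap W^\perp$. Along the corresponding subsequence,

$$\|e_k\|^2=\langle h,e_k\rangle\to\langle h,e\rangle=(G_Uh-G_Wh,e)_Y .$$

Hence $\limsup_k\|e_k\|\le\|G_Uh-G_Wh\|$, and it suffices to take $k$ large. ∎

**Definition 4.4** (reachable subspaces). *A closed subspace $W\subset Y$ is reachable at $u$ if for every $\eta>0$ and every finite $H\subset Y^*$ there is $u'$ with $\|u'-u\|<\eta$ and $\omega(u',W,h)\le\eta$ for all $h\in H$.*

Reachability is preserved under norm limits of $u$. It is also preserved when $G_{W_k}\to G_W$ strongly, because $|\omega(u',W_k,h)-\omega(u',W,h)|\le\|G_{W_k}h-G_Wh\|$.

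**Lemma 4.5** (consequences of reachability). *Let $W$ be reachable at $u$.*

1. *For all $h\in Y^*$ and $\varepsilon>0$, the pair $(G_Wh,-h)$ is an $\varepsilon$-normal to $\operatorname{gph}S$ at some $u'$ with $\|u'-u\|<\varepsilon$.*
2. *$G_W\in\partial^sS(u)$.*

The first assertion is immediate from the definitions. The second requires points of Gâteaux differentiability and is proved in the appendix.

## 5. Limiting derivatives of $S$: Elastic loads.

**Proposition 5.1** (all conductors are reachable). *If $u$ is elastic, then $W_U$ is reachable at $u$ for every open $U\subset\Omega$.*

*Proof.* Since $(1-\delta)u\to u$ as $\delta\to0$, we may assume that $y=A^{-1}u$ satisfies $|\nabla y|\le1-\delta$. Every Lipschitz function in $Y$ is then two-sided at $y$.

Suppose first that $U$ is the interior of a finite union $K\subset\Omega$ of disjoint closed cubes. After subtracting smooth functions that are constant near each cube, an element of $W_U$ lies in $H_0^1(\Omega\setminus K)$. So Lipschitz functions are dense in $W_U$, and Proposition 4.3 applies with $W=W_U$.

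For general $U$, the spaces belonging to the first $m$ cubes of a packing decrease to $W_U$. Their Green operators thus converge strongly to $G_U$. ∎

### 5.1. The limiting normal cone.

**Theorem 5.2** (the limiting normal cone). *Let $l\ge2$ and let $u$ be elastic. Then*

$$N_{\operatorname{gph}S}(u,S(u))=Y\times Y^*.$$

*In particular, a feasible point of (2) with elastic load is M-stationary if and only if $\nabla_uJ\in H_0^1(\Omega)$ at that point.*

*Proof.* Let $U_k$ be the set of $x\in\Omega$ for which the fractional parts of all $kx_i$ lie in $(0,\frac12)$. Let $P_k$ be the projection onto $W_{U_k}$. Along a subsequence, $P_k\to P$ in the WOT, with $P$ self-adjoint. We show that $P$ and $I-P$ are invertible.

Since $\nabla P_ke$ vanishes on $U_k$, the Cauchy–Schwarz inequality gives

$$(e,P_ke)_Y=\|P_ke\|^2\le\int_{\Omega\setminus U_k}|\nabla e|_2^2\,dx\to(1-2^{-l})\|e\|^2 .$$

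For a lower bound, let $\phi(0)=0$, with $\phi'=0$ on $(0,\frac12)+\mathbb Z$ and $\phi'=2$ elsewhere. For nonzero $e\in C_0^\infty(\Omega)$ put $e_k(x):=e(\phi(kx_1)/k,\dots,\phi(kx_l)/k)$. Then $e_k\in W_{U_k}$ for large $k$, $e_k\rightharpoonup e$, and $\limsup_k\|e_k\|\le2\|e\|$. From $\|P_ke\|\ge(e,e_k)_Y/\|e_k\|$ we get $(e,Pe)_Y\ge\frac14\|e\|^2$. Thus $\frac14I\le P\le(1-2^{-l})I$.

Given $(q,h)\in Y\times Y^*$, set

$$q_k:=P_kP^{-1}q,\qquad h_k:=Aq_k+A(I-P_k)(I-P)^{-1}(A^{-1}h-q).$$

Then $q_k=G_{U_k}h_k$, $q_k\rightharpoonup q$, and $h_k\rightharpoonup h$. By Proposition 5.1 and Lemma 4.5, $(q_k,-h_k)$ is a $\frac1k$-normal at a point within distance $\frac1k$ of $u$. ∎

### 5.2. The Bouligand differential and the mixed coderivative.

Let $\mathcal A$ be the WOT closure of $\{G_U\mid U\subset\Omega\text{ open}\}$.

**Proposition 5.3** (density of conductors; cf. [7]). *If $l\ge3$, then $\mathcal G\subset\mathcal A$.*

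*Proof.* For pairwise disjoint nonempty open sets $O_0,\dots,O_N\subset\Omega$, let $W(O)$ be the space of $d\in Y$ that are a.e. equal to a constant $d_j$ on each $O_j$. The sets $O_j$ need not be connected. By truncation, the bounded elements of $W(O)$ are dense in it.

*Step 1: wires.* We show that $G_{W(O)}\in\mathcal A$. Using packings and decreasing limits of subspaces, we may assume that $O_j=\operatorname{int}K_j$, where the $K_j\subset\Omega$ are pairwise disjoint finite unions of disjoint closed cubes.

As $l\ge3$, removing finitely many disjoint closed cubes and finitely many segments leaves $\Omega$ connected. We can therefore choose successively connected finite unions of segments $\gamma_j\subset\Omega$ such that $\gamma_j$ contains the centers of the cubes of $K_j$ and the sets $K_j\cup\gamma_j$ are pairwise disjoint. For small $r>0$ put

$$U^r:=\bigcup_j\big(O_j\cup\{\operatorname{dist}(\cdot,\gamma_j)<r\}\big).$$

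The spaces $W_{U^r}\subset W(O)$ increase as $r\to0$. It remains to see that their union is dense in $W(O)$.

Segments have zero capacity for $l\ge3$. Hence there are $\chi_j^k\in C_0^\infty(\Omega;[0,1])$ that equal $1$ near $\gamma_j$, have supports shrinking to $\gamma_j$, and tend to $0$ in $Y$. For bounded $d\in W(O)$, the functions $d+\sum_j\chi_j^k(d_j-d)$ converge to $d$ in $Y$. For large $k$, each lies in some $W_{U^r}$.

*Step 2: resistors.* Suppose that $\bigcup_jO_j$ is not dense in $\Omega$. Given $c_{ij}\ge0$, define

$$E(d):=\sum_{i<j}c_{ij}(d_i-d_j)^2\ \text{ on }W(O),\qquad E:=\infty\ \text{ elsewhere}.\tag{9}$$

We show that $G_E\in\mathcal A$. For each pair with $c_{ij}>0$, pick its own point $x_{ij}\in\Omega$ outside the closure of $\bigcup_mO_m$. Write $B_r$ for balls centered there. For small $s$, choose $r\in(0,s)$ such that $B_r$ has capacity $c_{ij}$ relative to $B_s$. Add $B_r$ to $O_i$ and the shell $B_{2s}\setminus\overline{B_s}$ to $O_j$. Let $W^s\subset W(O)$ be the space belonging to the enlarged sets. We verify (Γ1) and (Γ2) for the indicator functions of $W^s$ as $s\to0$.

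Let $d^s\in W^s$ and $d^s\rightharpoonup d$. Then $d\in W(O)$ and $d^s_j\to d_j$. For fixed $\rho>s$,

$$\|d^s\|^2\ge\int_{\Omega\setminus\bigcup B_\rho(x_{ij})}|\nabla d^s|_2^2\,dx+\sum_{i<j}c_{ij}(d_i^s-d_j^s)^2 .$$

Letting $s\to0$ and then $\rho\to0$ gives (Γ1).

For (Γ2), let $d\in W(O)$ be bounded. In $B_s$, replace $d$ by the condenser potential with the values $d_i$ on $B_r$ and $d_j$ on $\partial B_s$. Its energy is $c_{ij}(d_i-d_j)^2$. On $B_{3s}\setminus B_s$, replace $d$ by $d+\chi(d_j-d)$, where $\chi\in C_0^\infty(B_{3s};[0,1])$ equals $1$ on $B_{2s}$ and $|\nabla\chi|_2\le2/s$. The energy on this shell is at most

$$2\int_{B_{3s}}|\nabla d|_2^2\,dx+C\|d\|_{L^\infty}^2s^{l-2}\to0 .$$

This proves (Γ2), so $G_E\in\mathcal A$ by Step 1.

*Step 3: discretization.* By Proposition 3.2, it suffices to show that $G_F\in\mathcal A$ for $F$ as in (6). Let $Q_1,\dots,Q_N$ be the open cubes of the grid $\varepsilon\mathbb Z^l$ that lie in $\Omega$ at distance more than $\varepsilon$ from $\partial\Omega$, and let $Q_0$ be the rest of $\Omega$. Put $\theta:=\varepsilon^{1/l}$. For $i\ge1$ let $O_i$ be the open cube of side $\theta\varepsilon$ with the same center $x_i$ as $Q_i$. Let $O_0:=\{x\in\Omega\mid\operatorname{dist}(x,\partial\Omega)<\varepsilon\}$.

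Every $d\in W(O)$ has $d_0=0$. Set $\Lambda d:=\sum_id_i1_{Q_i}$, and define $E_\varepsilon(d):=F(\Lambda d)$ on $W(O)$ and $E_\varepsilon:=\infty$ elsewhere. By (7) and $d_0=0$, this form is of type (9). Hence $G_{E_\varepsilon}\in\mathcal A$.

For $d\in W(O)$ and $i\ge1$, Poincaré's inequality gives

$$\|d-d_i\|_{L^2(Q_i)}\le C\varepsilon\theta^{-l/2}\|\nabla d\|_{L^2(Q_i)}=C\varepsilon^{1/2}\|\nabla d\|_{L^2(Q_i)} .$$

Also $|Q_0|\to0$. Therefore $d^\varepsilon\in\operatorname{dom}E_\varepsilon$ and $d^\varepsilon\rightharpoonup d$ imply $\Lambda d^\varepsilon\to d$ in $L^2(\Omega)$, and so $E_\varepsilon(d^\varepsilon)\to F(d)$. This gives (Γ1).

For $d\in C_0^\infty(\Omega)$ put $d^\varepsilon:=d+\sum_{i\ge1}\chi_i(d(x_i)-d)$. Here $0\le\chi_i\le1$, $\chi_i=1$ on $O_i$, $\chi_i=0$ outside the doubled cube, and $|\nabla\chi_i|_2\le C/(\theta\varepsilon)$. The functions $d^\varepsilon$ are uniformly Lipschitz and differ from $d$ on a set of measure $O(\theta^l)$. They lie in $\operatorname{dom}E_\varepsilon$ for small $\varepsilon$ and converge to $d$ in $Y$. This gives (Γ2). ∎

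We arrive at the main result.

**Theorem 5.4** (limiting derivatives at elastic loads). *Let $l\ge3$ and let $u$ be elastic. Then*

$$\partial^wS(u)=\{G_E\mid E\text{ is a Markovian form}\},$$

*and $D^*_{\rm mix}S(u)(h)=C(h)$ for every $h\in Y^*$, with $C(h)$ given by (5).*

*Proof.* Proposition 5.1 and Lemma 4.5 give $\mathcal A\subset\partial^wS(u)$. With Proposition 5.3 and Theorem 3.4,

$$\mathcal G\subset\mathcal A\subset\partial^wS(u)\subset\mathcal G .$$

Let $q\in C(h)$. By Propositions 3.3 and 5.3, there are open sets $U_k$ with $G_{U_k}h\rightharpoonup q$. Each $(G_{U_k}h,-h)$ is a $\frac1k$-normal at a point within distance $\frac1k$ of $u$. Hence $q\in D^*_{\rm mix}S(u)(h)$. The reverse inclusion is Theorem 3.4. ∎

*Remark 5.5* (nonlocal limits). Let $l\ge3$ and $0<s<1$. The Gagliardo seminorm of order $s$ defines a Markovian form. So the inverse of $-\Delta+(-\Delta)^s$ is a WOT limit of derivatives of the local problem (1) at loads tending to zero. Theorems 3.4 and 5.4 also show that $\partial^wS(u)\subset\partial^wS(0)$ for every $u\in Y^*$: the differential is largest at the zero load.

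### 5.3. The planar case.

The restriction $l\ge3$ cannot be dropped. The obstruction is the planar maximum principle argument known from [5].

**Proposition 5.6** (failure for $l=2$). *Let $l=2$ and $E(d):=\|d\|_{L^2}^2$. Then $G_E\in\mathcal G$, but $G_E\notin\partial^wS(u)$ for every $u\in Y^*$.*

*Proof.* The form is clearly Markovian. Assume that $\Omega$ contains a closed disc $\overline{D_\rho}$ centered at $0$. Choose $q\in C_0^\infty(\Omega)$ equal to $\cosh x_1+\cosh x_2$ on $D_\rho$. Then $h:=Aq+q$ vanishes on $D_\rho$, and $q=G_Eh$.

If $G_E\in\partial^wS(u)$, then $q$ is the weak limit of difference quotients $q_k=(S(u_k+t_kh)-S(u_k))/t_k$, which are Lipschitz functions. For $r<\rho$ let $m_k:=\min_{\partial D_r}q_k$ and $\varphi:=\min\{q_k-m_k,0\}1_{D_r}$. Lemma 3.1 gives $\|\varphi\|^2\le\langle h,\varphi\rangle=0$. Thus $q_k\ge m_k$ on $D_r$.

By Fatou's lemma, for some $r\in(0,\rho)$ a subsequence of $q_k$ is bounded in $H^1(\partial D_r)$. It converges to $q$ uniformly on this circle. Hence $q\ge\min_{\partial D_r}q$ on $D_r$, which fails near the origin. ∎

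## 6. Nonelastic loads and the topology of the control space.

In this section we use two known facts about the Euclidean norm on a convex domain.

- (F1) If $u\in L^2(\Omega)$, then $\|AS(u)\|_{L^2}\le\|u\|_{L^2}$ [4]. Moreover, $A^{-1}$ maps $L^2(\Omega)$ continuously into $H^2(\Omega)$ [10].
- (F2) Every $u\in L^\infty(\Omega)$ has a flux.

To see (F2), let $u$ be nonelastic. The scalar constraint $\|\nabla y\|_{L^\infty}^2\le1$ satisfies Slater's condition. So it is active at $y=S(u)$, and $y$ minimizes $\frac12\|y\|^2+\frac m2\|\nabla y\|_{L^\infty}^2-\langle u,y\rangle$ for some $m>0$. By [6, Theorems 2.3 and 2.4], this minimizer solves $-\operatorname{div}((1+\lambda)\nabla y)=u$ with a bounded $\lambda\ge0$ that vanishes on $\{|\nabla y|<1\}$. Then $\sigma=\lambda\nabla y$ is a flux.

**Theorem 6.1** (the zero operator is a limiting derivative). *Let $l\ge2$, and let $u$ be a limit in $Y^*$ of loads that have a flux. Then*

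$$0\in\partial^sS(u),\qquad0\in D^*_{\rm mix}S(u)(h)\quad\forall h\in Y^*.$$

*If $\Omega$ is convex and $|\cdot|=|\cdot|_2$, this holds for every $u\in Y^*$.*

*Proof.* The last sentence follows from the first part and (F2). By Lemma 4.5, it suffices to show that $\{0\}$ is reachable at $u$, and we may assume (3). Replacing $(y,\sigma)$ by

$$\big((|y|-\tau)_+\operatorname{sign}y,\ \sigma1_{\{|y|>\tau\}}\big)$$

and letting $\tau\to0$, we may also assume that $y$ and $\sigma$ have compact support in $\Omega$. Here we use that $\sigma=0$ a.e. on $\{y=0\}$.

We cut $y$ along parallel hyperplanes and insert thin slabs in which the constraint is inactive. Let $\Omega\subset\{|x_1|<r\}$ with $r\in\mathbb N$. Fix $n\in\mathbb N$. For $0<g<1/n$ and integers $|j|\le nr$ let $I_j:=(j/n,j/n+g)$. Let $\phi(0)=0$, with $\phi'=0$ on these intervals and $\phi'=1$ elsewhere. Put

$$y_g(x):=y(\phi(x_1),x'),\qquad\sigma_g(x):=\phi'(x_1)\,\sigma(\phi(x_1),x').$$

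Between the slabs $\{x_1\in I_j\}$, these are translates of $y$ and $\sigma$ by $O(g)$. For small $g$ we have $y_g\in M$ and $\sigma_g\cdot\nabla y_g=|\sigma_g|_*$. As $g\to0$, $y_g\to y$ in $Y$ and $\sigma_g\to\sigma$ in $L^2(\Omega)^l$.

Let $s(t):=\sin^2(\pi(t-j/n)/g)$ on $I_j$ and $s:=0$ elsewhere, so that $(s')^2\le(2\pi/g)^2s$. Put $\tilde y:=(1-\kappa s(x_1))\,y_g$. In the slabs $\partial_1y_g=0$. Hence, for either norm and small $\kappa>0$,

$$|\nabla\tilde y|^2\le\kappa^2(s')^2\|y\|_{L^\infty}^2+(1-\kappa s)^2\le1-\kappa s/2 .$$

The load $\tilde u:=A\tilde y-\operatorname{div}\sigma_g$ therefore has a flux. It is as close to $u$ as we wish if first $g$ and then $\kappa$ are chosen small. Proposition 4.3 applies to $\tilde u$ with $U:=\{x\in\Omega\mid s(x_1)>\frac12\}$ and $W=\{0\}$.

It remains to bound $G_Uh$. The zero extension of $d\in W_U$ is constant on each of the unbounded slabs that make up $\{s(x_1)>\frac12\}$, so it vanishes there. Poincaré's inequality in $x_1$ gives $\|d\|_{L^2}\le\|d\|/n$. Thus $\|G_Uh\|\le\|h\|_{L^2}/n$ for $h\in L^2(\Omega)$. By density, $\|G_Uh\|\to0$ as $n\to\infty$ for every $h\in Y^*$, uniformly in $g$. Hence $\{0\}$ is reachable at $u$. ∎

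The perturbations used so far are small in $H^{-1}(\Omega)$. Measuring them in the control space of (2) can change the answer completely. This is not automatic: $H^2(\Omega)$ does not embed into $W^{1,\infty}(\Omega)$, so every $L^2$ ball contains nonelastic loads.

**Theorem 6.2** (strict differentiability on $L^2(\Omega)$). *Let $\Omega$ be convex and $|\cdot|=|\cdot|_2$. Let $u\in L^2(\Omega)$ satisfy $|\nabla A^{-1}u|\le1-\delta$ a.e. for some $\delta>0$. Then*

$$\|S(u')-S(u'')-A^{-1}(u'-u'')\|=o(\|u'-u''\|_{L^2})\qquad\text{as }u',u''\to u\text{ in }L^2(\Omega).$$

*Proof.* By continuity and density, it suffices to consider sequences $u_k'\ne u_k''$ in $L^\infty(\Omega)$ that converge to $u$ in $L^2(\Omega)$. Let $y_k',y_k''$ be their states and $\sigma_k',\sigma_k''$ their fluxes, which exist by (F2). Put

$$y:=A^{-1}u,\qquad w_k:=u_k'-u_k'',\qquad r_k:=y_k'-y_k''-A^{-1}w_k .$$

We have $Ay_k'\to Ay$ in $Y^*$, and $\limsup_k\|Ay_k'\|_{L^2}\le\|Ay\|_{L^2}$ by (F1). So $Ay_k'\to Ay$ in $L^2(\Omega)$ and $y_k'\to y$ in $H^2(\Omega)$. The same holds for $y_k''$. Consequently,

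$$\chi_k:=\min\big\{1,\ \delta^{-1}\big(|\nabla(y_k'-y)|+|\nabla(y_k''-y)|\big)\big\}\to0\quad\text{in }H^1(\Omega).$$

Where $\sigma_k'\ne0$ or $\sigma_k''\ne0$, we have $\chi_k=1$ a.e. For $\phi\in C_0^\infty(\Omega)$, the gradient of $(1-\chi_k)\phi$ thus vanishes a.e. on that set. Since $Ar_k=\operatorname{div}(\sigma_k'-\sigma_k'')$ and $\|r_k\|\le2\|w_k\|$,

$$(r_k,\phi)_Y=(r_k,\chi_k\phi)_Y=o(\|w_k\|).$$

Hence $r_k/\|w_k\|$ tends to zero weakly in $Y$, and so strongly in $L^2(\Omega)$. Finally, monotonicity of $N_M$ gives $(r_k,y_k'-y_k'')_Y\le0$. Therefore

$$\|r_k\|^2\le-\langle w_k,r_k\rangle\le\|w_k\|_{L^2}\|r_k\|_{L^2}=o(\|w_k\|_{L^2}^2).\qquad∎$$

We close with a variant of the example in [14, section 6]. Let $\Omega\subset\mathbb R^2$ be the disc of radius $\rho$ centered at $0$, and let $|\cdot|=|\cdot|_2$. For a constant load $c>2/\rho$,

$$S(c)(x)=\begin{cases}\rho-\frac c4|x|^2-\frac1c,&|x|<\frac2c,\\[2pt] \rho-|x|,&\frac2c\le|x|<\rho .\end{cases}$$

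Take $J(u,y):=\frac12\|y\|_{L^2}^2+\frac\alpha2\|u-c\|_{L^2}^2$ with $\alpha>0$. Along constant loads, the reduced objective has at $u=c$ the derivative

$$\int_{|x|<2/c}S(c)(x)\Big(\frac1{c^2}-\frac{|x|^2}4\Big)dx>0 .$$

Lowering the load is thus a descent direction. Nevertheless, $\nabla_uJ$ vanishes at $(c,S(c))$, and Theorem 6.1 gives $0\in D^*_{\rm mix}S(c)(\nabla_yJ)$. This point has a nonempty plastic zone and is M-stationary, even with respect to the smaller mixed coderivative.

## Appendix. Proof of Lemma 4.5, part 2.

Let $\Pi:=S\circ A$ and $P:=P_W$. By Theorem 3.4, every Gâteaux derivative $\Pi'$ is self-adjoint with $0\le\Pi'\le I$. Choose an orthonormal basis $(e_i)$ of $Y$ whose members lie in $W$ or in $W^\perp$. Set $s_i:=-1$ in the first case and $s_i:=1$ in the second. From $(\Pi')^2\le\Pi'$ and $(I-\Pi')^2\le I-\Pi'$ we get

$$\|(\Pi'-P)e_i\|^2\le s_i\,(e_i,(\Pi'-P)e_i)_Y .\tag{10}$$

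Fix $n$ and let $\eta:=n^{-3}$. Apply Definition 4.4 with $H=\{Ae_1,\dots,Ae_n\}$ and put $x_0:=A^{-1}u'$. For some $t\in(0,n^{-2})$, the Lipschitz functions

$$f_i(x):=(e_i,\Pi(x_0+x)-\Pi(x_0)-Px)_Y,\qquad i\le n,$$

satisfy $|f_i(x)|\le2\eta\|x\|\le4\eta nt$ whenever $\|x\|\le2nt$.

A Lipschitz mapping between separable Hilbert spaces is Gâteaux differentiable outside a set that is null for every nondegenerate Gaussian measure [3, Chapter 6]. Apply Fubini's theorem to such a measure that is a product in the basis $(e_i)$. We find $x_1$ with $\|x_1\|\le t$ such that $\Pi$ is Gâteaux differentiable at $x_0+x$ for almost every $x$ in the $n$-dimensional cube $x_1+\sum_{i\le n}[0,t]\,e_i$.

Integrating in the direction $e_i$ shows that the mean of $\partial_{e_i}f_i=(e_i,(\Pi'-P)e_i)_Y$ over this cube has modulus at most $8\eta n$. By (10), the cube contains a point $x$ such that $\Pi'(x_0+x)$ exists and

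$$\sum_{i\le n}\|(\Pi'(x_0+x)-P)e_i\|^2\le8\eta n^2=8/n .$$

Put $u_n:=A(x_0+x)$. Then $u_n\to u$ and $S'(u_n)Ae_i\to G_WAe_i$ for each $i$. The operators are uniformly bounded, so $S'(u_n)\to G_W$ strongly. ∎
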